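\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\prlheading}[1]{\par\indent\textit{#1}---\ignorespaces}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Precision Limits of Adaptive Pauli Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed list of $M$ commuting Pauli observables can be predicted to error
$\eps$ from $O(\eps^{-2}\log(M+1))$ copies of an $n$-qubit state. Adaptive
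choices cost more at fixed accuracy, but existing Pauli lower bounds show no
extra cost once $\eps\le n^{-1/2}$. We prove that the extra cost persists.
For every $\eps\le10^{-3}$, answering $M$ adaptive Pauli queries requires
$\Omega(\eps^{-2}+\min\{\sqrt M/\eps,\sqrt n/\eps^2\})$ copies in the worst
case, even for diagonal states and $Z$ strings. For $Z$ strings, this matches
known upper bounds up to a factor polylogarithmic in $M/\eps$. The proof fits
a fingerprinting attack with $d$ users and $L$ rounds into
$O(\eps^2(d+L)+\log^2L)$ qubits, whereas a universal exact parity encoding
needs $d+L$. The attack also works at low weight. If
$\kappa=k\log(2n/k)\le\sqrt n$ and $\log(1/\eps)\le\kappa^{0.9}$, then
$\lceil\kappa^2/\eps^2\rceil$ adaptive $Z$ strings of weight at most $k$ cost
$\Theta(\kappa/\eps^2)$ copies, as much as all such strings together.
Finally, if learning parity with noise is hard for quantum circuits,
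efficient prediction with polynomially bounded $M$ and $1/\eps$ requires
$\Omega(\min\{\sqrt M/\eps,n/\eps^2\})$ copies.
\end{abstract}
\maketitle

\prlheading{Introduction}
Measuring one expectation value to error $\eps$ takes of order $\eps^{-2}$
copies of a quantum state. Shadow tomography asks how much more is needed for
many observables \cite{Aaronson18,HKP20}. For a list fixed in advance, the
additional factor is polylogarithmic in the length of the list
\cite{JHL26,GPSTW26}. An analyst who selects each observable after seeing
earlier estimates can force a much larger cost, because those estimates leak
information about the particular copies in use \cite{Dwork15,Hardt14,SU15}.

Huang, Lewis, Huang, and Preskill established this effect for Pauli
observables \cite{HLHP26}. Wang, Liu, Wang, and Yin (WLWY) sharpened its
dependence on the system size \cite{WLWY26}. For $M$ adaptive Pauli queries
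on $n$ qubits and $\eps\le1/4$, they proved the copy lower bound
\begin{equation}
 \Omega\!\left(\frac{\sqrt{\min\{n,M\}}}{\eps}
 +\frac{\min\{n,\log(M+1)\}}{\eps^2}\right).
 \label{eq:old}
\end{equation}
It is tight at fixed accuracy when $M\le n$, and they left the dependence on
$\eps$ open. The second term holds for fixed lists and dominates when
$\eps\le n^{-1/2}$. In that range, Eq.~\eqref{eq:old} leaves open whether
adaptivity costs anything.

More is known for arbitrary bounded functions of $n$ classical bits. Lyu and
Talwar obtained a lower bound of order
$\sqrt n\log M/[\eps^2\log(1/\eps)]$ in a many-query regime \cite{LT25}, and
Gribelyuk \emph{et al.} recently gave nearly matching upper bounds
\cite{GLLMWYZ26}. Paulis could plausibly be easier. A fingerprinting attack
on $\sqrt n/\eps^2$ samples tracks $d\sim\sqrt n/\eps^2$ users through
$L\sim n/\eps^2$ queries, while a Pauli is specified by only $2n$ bits.
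Moreover, WLWY proved that a universal exact parity encoding of such an
attack needs $d+L$ qubits.

We show that $Z$ strings are nevertheless as hard as arbitrary functions, up
to polylogarithmic factors in $M/\eps$. Our attack does not prescribe the
users' code bits. It only biases them by $O(\eps)$, which takes about
$\eps^2$ query bits per user and leaks about $\eps^2$ bits of each user's key
per round. Users can therefore share qubits, and keys can be reused. The same
construction gives bounds for low-weight correlators and for computationally
efficient prediction.

\prlheading{Prediction task}
We use the model of Ref.~\cite{WLWY26}. A mechanism holds $N$ copies of an
unknown $n$-qubit state $\rho$ and may process them jointly in any way. An
analyst, who may know $\rho$, sends Paulis $P_1,\ldots,P_M$ one at a time and
sees the answer $a_j$ to $P_j$ before choosing $P_{j+1}$. The mechanism is
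valid if, for every state and analyst,
\begin{equation}
 \Pr\Bigl[\max_{j\le M}|a_j-\Tr(P_j\rho)|\le\eps\Bigr]\ge\frac23 .
 \label{eq:accuracy}
\end{equation}
Let $N^*(n,M,\eps)$ be the least $N$ admitting a valid mechanism. Define
$N^Z_k$ in the same way for queries in $\{I,Z\}^{\otimes n}$ of weight at
most $k$, and put $N^Z=N^Z_n$. Then $N^*\ge N^Z\ge N^Z_k$. We set
$\eps_0=10^{-3}$ and write $\log$ for $\log_2$.

\begin{theorem}\label{thm:main}
For a universal $c>0$ and all $n\ge2$, $M\ge1$, and $0<\eps\le\eps_0$,
\begin{equation}
 N^Z(n,M,\eps)\ge c\left(\frac1{\eps^2}
 +\min\Bigl\{\frac{\sqrt M}{\eps},\frac{\sqrt n}{\eps^2}\Bigr\}\right).
 \label{eq:main}
\end{equation}
The hard states are diagonal in the computational basis.
\end{theorem}

After a computational-basis measurement, a $Z$ string is a statistical query
on $\{0,1\}^n$. Theorems 1.2 and 1.5 of Ref.~\cite{GLLMWYZ26} answer $M$
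adaptive statistical queries on this domain, with constant confidence, from
$(\sqrt M/\eps+\eps^{-2})\polylog(M/\eps)$ and
$(\sqrt n/\eps^2)\polylog(M/\eps)$ samples, respectively. Hence
Eq.~\eqref{eq:main} determines $N^Z$ up to a factor $\polylog(M/\eps)$; see
Table~\ref{tab:regimes}. For example, at $\eps=\eps_0/\sqrt n$ and $M=n^2$ it
gives $\Omega(n^{3/2})$ copies. Equation~\eqref{eq:old} gives
$\Omega(n\log n)$, the cost of a fixed list of $Z$ strings.

\begin{table}[b]
\caption{Copy bounds for adaptive $Z$ strings with $\eps\le\eps_0$, up to
factors $\polylog(M/\eps)$. The last column is both a lower and an upper
bound.}
\label{tab:regimes}
\begin{ruledtabular}
\begin{tabular}{lll}
Query budget & Eq.~\eqref{eq:old} & $N^Z$\\
$\eps^2M\le1$ & $\eps^{-2}$ & $\eps^{-2}$\\
$1\le\eps^2M\le n$ & $\eps^{-2}+\sqrt{\min\{n,M\}}/\eps$ & $\sqrt M/\eps$\\
$\eps^2M\ge n$ & $\eps^{-2}+\sqrt n/\eps$ & $\sqrt n/\eps^2$
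\end{tabular}
\end{ruledtabular}
\end{table}

\prlheading{A compressed Pauli attack}
Write $\chi_u(v)=(-1)^{\langle u,v\rangle}$ for binary vectors, and put
$\beta=500\eps$. There are $d=mph$ users, arranged in $m$ groups, each with
$p$ blocks of $h$ users. User $i$ has a public label $v_i\in\F^r$, a public
tag $T_i\in\F^w$, and independent uniform keys
$K_{i,1},\ldots,K_{i,R}\in\F^w$. If $i$ lies in group $g$ and block $B$, set
\begin{equation}
 \begin{split}
 x_i&=(\mathbf e_g,\ \mathbf e_B\otimes v_i,\ T_i,\
        K_{i,1},\ldots,K_{i,R}),\\
 \rho_K&=\frac1d\sum_i\ket{x_i}\bra{x_i}.
 \end{split}
 \label{eq:state}
\end{equation}
Here $\mathbf e_g$ and $\mathbf e_B$ are coordinate vectors. The second
register thus has one $r$-bit slot per block, shared by
$h\approx r/(16\beta^2)$ users. We call the first two registers the address.

The attack has $L$ rounds, divided into $R$ epochs of at most $\ell$
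consecutive rounds. Let $K_i$ denote the key of user $i$ for the current
epoch. Each user has a score $S_i$, initially zero. The user is \emph{active}
while $|S_i|\le\tau$ and \emph{accused} afterward. A round has four steps.

(i) Draw independent uniform $y,y'\in\F^w$ and
$\vartheta_1,\ldots,\vartheta_m\in[-\beta,\beta]$. Put
$b_g=\tanh\vartheta_g$, and give user $i$ the pad
$z_i=\chi_{y'}(T_i)\chi_y(K_i)$.

(ii) For each block $B$, with group $g$ and active set $A\subseteq B$,
independently draw $u_B\in\F^r$ from
\begin{equation}
 \pi_A(u)\propto e^{\vartheta_gW_A(u)},\qquad
 W_A(u)=\sum_{i\in A}z_i\chi_u(v_i).
 \label{eq:steer}
\end{equation}
The code bit of each user $i\in B$ is $q_i=z_i\chi_{u_B}(v_i)$.

(iii) For each $\sigma\in\{\pm1\}^m$, submit the $Z$ string $P_\sigma$ with
pattern $(1-\sigma_g)/2$ on group bit $g$, $u_B$ on slot $B$, $y'$ on the
tag, and $y$ on the current key. Its eigenvalue on $\ket{x_i}$ is
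$\sigma_gq_i$, so
\begin{equation}
 \Tr(P_\sigma\rho_K)=\frac1m\sum_g\sigma_g\mu_g,\qquad
 \mu_g=\frac1{ph}\sum_{i\in g}q_i .
 \label{eq:mean}
\end{equation}
Let $\phi$ be the first $\sigma$ receiving the largest answer.

(iv) Add to the score of each active user the amount
\begin{equation}
 \xi_i=(1-|\vartheta_g|/\beta)\,\phi_g\,(q_i-b_g).
 \label{eq:score}
\end{equation}

Several ingredients are established ones. Scores and accusations follow
Refs.~\cite{Tardos08,SU15}, and group sign patterns follow
Refs.~\cite{BUV14,LT25}. Splitting a parity into an address part and a key
part is due to WLWY. Equation~\eqref{eq:steer} is a likelihood encoder from
lossy compression \cite{SCP16}. Our contribution is to run the attack through
this encoder with reused keys. The code bits are then strongly dependent, so
we analyze the attack directly instead of reducing to a fingerprinting code.

\prlheading{Derivation of the lower bound}
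We outline the argument for $m=1$; the Supplemental Material contains the
complete proofs. For a large integer $s$, take $L\sim s^2/\beta^2$ and
$r\sim\log s$. Let $\tau$ be a large multiple of $\sqrt L$, and let $d$ be a
small multiple of $s/\beta^2$.

First, the answers cannot follow the sign of $\vartheta$ for long. The law in
Eq.~\eqref{eq:steer} is an exponential family. Integration by parts in
$\vartheta$ shows that $\E[\phi\sgn\vartheta]$ equals $\beta$ times the
expected increase of the total score, up to $O(1/s)$. Scores stop near
$\tau$, so the correlation averaged over rounds is at most about
$\beta d\tau/L$, a small constant.

Second, users outside the mechanism's sample are rarely accused. For such a
user, averaging over the $u_B$ gives the exact identity
\begin{equation}
 \E_u\,\xi_i=\alpha\,(z_i-b\nu),\qquad|\alpha|\le1,
 \label{eq:drift}
\end{equation}
where $\alpha$ and $\nu$ can be computed without $K_i$. Here $\nu$ is the
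mean of $\chi_u(v_i)$ when $i$ is left out of Eq.~\eqref{eq:steer}. The tags
keep $\nu$ small for every active set, including sets shaped by the
mechanism. The term $\alpha z_i$ contributes only if $\chi_y(K_i)$ can be
predicted for a fresh $y$. Each round multiplies the second moment of the
key's likelihood ratio by at most $e^{\beta^2}$. Parseval's identity then
bounds the prediction advantage by $(2^{-w}e^{\beta^2\ell})^{1/2}$. A $w$-bit
key therefore lasts for $\ell\sim w/\beta^2$ rounds.

If $N$ is a small fraction of $d$, most users remain active and the true mean
stays close to $\tanh\vartheta$. Accurate answers would then follow the sign
of $\vartheta$, contradicting the first step. The address takes $O(s)$ qubits
and the keys take $O(s^2+w)$. Choosing $s\sim\min\{\eps\sqrt M,\sqrt n\}$
gives the adaptive term of Eq.~\eqref{eq:main}.

\prlheading{Weight and computational budgets}
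Each query touches only the address, the tag, and one key. Storing
precomputed parities of these registers lowers the weight of the queries, and
taking $m>1$ makes use of larger query budgets.

\begin{theorem}\label{thm:weight}
Let $1\le k\le n$ and $\kappa=k\log(2n/k)$. For a universal $c>0$, all
$M\ge1$, and $\eps_02^{-\kappa^{0.9}}\le\eps\le\eps_0$,
\begin{equation}
 N^Z_k\ge\frac c{\eps^2}\min\Bigl\{\eps\sqrt M,\
 \sqrt n\log\Bigl(2+\frac{\eps^2M}n\Bigr),\ \kappa\Bigr\}.
 \label{eq:weight}
\end{equation}
The hard states are again diagonal.
\end{theorem}

There are at most $(en/k)^k\le2^{2\kappa}$ such strings, so empirical means
estimate all of them from $O(\kappa/\eps^2)$ copies. In the range of
Theorem~\ref{thm:weight}, it follows that
\begin{equation}
 N^Z_k=\Theta(\kappa/\eps^2)\quad
 \text{if }\kappa\le\sqrt n\text{ and }M\ge\kappa^2/\eps^2 .
\end{equation}
Thus $\kappa^2/\eps^2$ adaptive correlators cost as much as the full table of
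$2^{\Theta(\kappa)}$. A fixed list of the same length needs only
$O(\eps^{-2}\log(\kappa/\eps))$ copies.

For $k=n$, fixed $\gamma>0$, and $(n/\eps^2)^{1+\gamma}\le M\le2^{\sqrt n}$,
Eq.~\eqref{eq:weight} gives $\Omega_\gamma(\sqrt n\log M/\eps^2)$. WLWY asked
whether the Lyu--Talwar rate transfers to parities at fixed accuracy. In this
range it transfers at variable precision as well, and without the loss of
$\log(1/\eps)$.

The bound of Theorem~\ref{thm:main} stops growing at $M\sim n/\eps^2$ because
the keys become determined by the transcript. Exploiting this requires
solving an instance of learning parity with noise (LPN). We assume that
polynomial-size quantum circuits have negligible probability of finding a
uniform $K\in\F^w$ from polynomially many classical samples
$(y,\pm\chi_y(K))$, where $y$ is uniform and each sign is flipped
independently with probability $1/10$.

\begin{theorem}\label{thm:lpn}
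Make this LPN assumption. Let $M$ and $1/\eps$ be polynomially bounded in
$n$, with $\eps\le\eps_0$. For a universal $c>0$, every family of
polynomial-size quantum circuits that is a valid mechanism for $Z$ strings
uses
\begin{equation}
 N\ge c\min\{\sqrt M/\eps,\ n/\eps^2\}
\end{equation}
copies for all sufficiently large $n$.
\end{theorem}

Under these hypotheses, the empirical mean is optimal up to constants among
efficient mechanisms once $M\ge n^2/\eps^2$. Unrestricted computation saves a
factor of nearly $\sqrt n$.

These are worst-case statements about analysts who know the state, and we
have not optimized the constants. For $Z$ strings, they settle the precision
dependence up to polylogarithmic factors. The lower bounds also apply to
noncommuting Pauli queries, for which the online protocols of
Ref.~\cite{COPW26} are within a factor $1/\eps$ of Eq.~\eqref{eq:main}, up to
logarithms. We do not close that gap. Improving Eq.~\eqref{eq:main} for $N^*$
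by more than $\polylog(M/\eps)$ would require nondiagonal states.

\prlheading{Data availability}
This work is analytical and generated no data.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bfseries Supplemental Material}\par\medskip
{\bfseries Precision Limits of Adaptive Pauli Prediction}
\end{center}

We first fix the parameters of the attack (i)--(iv) and state its guarantee,
Proposition~\ref{prop:attack}. Four lemmas prove that guarantee. The last two
sections deduce Theorems~\ref{thm:main}--\ref{thm:lpn}. Constants in
$O(\cdot)$ are universal.

\section{Parameters and the attack guarantee}\label{sec:param}
Let $0<\eps\le\eps_0$, $\beta=500\eps\le1/2$, and $\delta=10^{-9}$. The free
parameters are integers
\begin{equation}
 m\ge1,\qquad s\ge s_0,\qquad w\ge C_0\log s\,\log(s/\eps),
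 \label{s:free}
\end{equation}
where $s_0$ and $C_0$ are sufficiently large universal constants. Set
\begin{equation}
 \begin{gathered}
 r=\lceil32\log s\rceil,\qquad t=28r,\qquad
 h=\Bigl\lfloor\frac r{16\beta^2}\Bigr\rfloor,\qquad
 p=\Bigl\lfloor\frac{\delta s}r\Bigr\rfloor,\qquad d=mph,\\
 L=\Bigl\lceil\frac{s^2}{\beta^2}\Bigr\rceil,\qquad
 \tau=\sqrt{L/\delta},\qquad
 \ell=\Bigl\lfloor\frac w{4\beta^2}\Bigr\rfloor,\qquad
 R=\lceil L/\ell\rceil .
 \end{gathered}
\end{equation}
Rounding changes each of $h,p,L,\ell$ by at most a factor of two. With
Eq.~\eqref{s:free}, this gives
\begin{equation}
 \frac r{32}\le\beta^2h\le\frac r{16},\quad
 d\ge\frac{\delta ms}{64\beta^2},\quad
 L\le\frac{s^2}{\eps^2},\quad
 Rw\le16s^2+w,\quad
 (h+1)^{2t}\le2^w,\quad
 \tau\le2^{w/4}.
 \label{s:facts}
\end{equation}
The address has $m+mpr\le ms$ bits. A string $x_i$ thus has at most
$ms+16s^2+2w$ bits. For the smallest allowed $w$, this is
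$O(\eps^2(d+L)+\log^2L)$.

All blocks use the same $h$ labels, supplied by Lemma~\ref{lem:block}, and the
same $h$ tags. Choose the tags one at a time, avoiding all sums of fewer than
$2t$ earlier tags. There are fewer than $(h+1)^{2t}\le2^w$ such sums, so this
is possible. Any set of at most $2t$ tags is then linearly independent.
Consequently, \emph{given the keys, the past, $y$, and $\vartheta$, the pads
within a block are $2t$-wise independent uniform signs}, because $y'$ is
fresh.

\begin{proposition}\label{prop:attack}
For every mechanism with $N\le\delta d$ copies, there is a fixed key array
$K$ such that, on the state $\rho_K$, the probability that all $2^mL$ answers
are $\eps$-accurate is less than $2/3$.
\end{proposition}

The input $\rho_K^{\otimes N}$ is the average of the basis states
$\ket{x_{J_1}}\cdots\ket{x_{J_N}}$ over independent uniform users
$J=(J_1,\ldots,J_N)$. Given such an input, the law of each answer depends
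only on the sampled strings and the transcript so far. We may therefore
regard each answer as a deterministic function of the sampled strings, the
queries so far, and an independent random seed $\omega$. This is the diagonal
simulation of Ref.~\cite{WLWY26}, Lemma 2. Expectations below include $K$,
$J$, $\omega$, and the analyst's randomness. The \emph{record} of a round
consists of $y,y',\vartheta$, all $u_B$, and the answers. A user's score is
determined by that user's own string and the records.

\section{Biasing one block}
For $A\subseteq[h]$, signs $z\in\{\pm1\}^h$, and a real parameter
$\vartheta$, let $\langle\cdot\rangle_A$ denote the average over
$u\sim\pi_A$ in Eq.~\eqref{eq:steer}.

\begin{lemma}[Block estimates]\label{lem:block}
There are labels $v_1,\ldots,v_h\in\F^r$ and numbers $\gamma_i\ge0$ with
$h^{-1}\sum_i\gamma_i=O(s^{-8})$ such that the following hold for all
$A\subseteq[h]$, all $|\vartheta|\le\beta$, and all $2t$-wise independent
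uniform signs $z$:
\begin{align}
 \E_z\max_uW_A(u)^2&\le2r|A|,\label{s:a}\\
 \E_z\bigl|\langle\chi_u(v_i)\rangle_A\bigr|&\le\gamma_i\qquad(i\notin A),
 \label{s:b}\\
 \E_z\bigl|\langle W_A\rangle_A-|A|\tanh\vartheta\bigr|&=O(\beta h/s^2).
 \label{s:c}
\end{align}
\end{lemma}

\begin{proof}
For fully independent signs and every $u$,
\begin{equation}
 \E W_A(u)^{2l}\le(2l-1)!!\,|A|^l\le(l|A|)^l.
 \label{s:moment}
\end{equation}
For $l\le t$ the same holds for $2t$-wise independent signs. Taking $l=r$
gives $\E\max_uW_A^2\le[2^r(r|A|)^r]^{1/r}$, which is Eq.~\eqref{s:a}.

\emph{Choice of labels.} Write $v_I=\bigoplus_{i\in I}v_i$, and define
\begin{equation}
 V_0=\sum_{\varnothing\ne I\subseteq[h]:\,v_I=0}(2\beta)^{2|I|},\qquad
 V_i=\sum_{I\subseteq[h]\setminus\{i\}:\,v_I=v_i}(2\beta)^{2|I|}.
\end{equation}
For independent uniform labels, each of these has expectation at most
$2^{-r}(1+4\beta^2)^h\le2^{-r}e^{r/4}\le2^{-r/2}$. Fix labels with
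$V_0+h^{-1}\sum_{i\ge1}V_i\le2^{1-r/2}$. For $|\theta|\le2\beta$, put
\begin{equation}
 G_v(\theta)=\frac{2^{-r}\sum_u\chi_u(v)e^{\theta W_A(u)}}{(\cosh\theta)^{|A|}}
 =\sum_{I\subseteq A:\,v_I=v}(\tanh\theta)^{|I|}\prod_{i\in I}z_i .
 \label{s:G}
\end{equation}
Let $Y_0=G_0(\theta)-1$, and let $Y_i=G_{v_i}(\theta)$ for $i\in[h]\setminus A$.
For fully independent signs, orthogonality of the monomials gives
$\E Y_i^2\le V_i$, including for $i=0$.

\emph{Limited independence.} The Taylor remainder
$\mathcal R(x)=e^x-\sum_{l<t}x^l/l!$ obeys
$|\mathcal R(x)|\le(e|x|/t)^te^{|x|}$. Considering $|x|\le t$ and $|x|>t$
separately gives $\min\{1,|\mathcal R(x)|\}\le(e^2|x|/t)^t$. Put
$X=\theta W_A(u)$ and note that $\theta^2|A|\le r/4$. For $2t$-wise
independent signs, Eq.~\eqref{s:moment} with $l=t/2$ yields
\begin{equation}
 \E\min\{1,|\mathcal R(X)|\}\le\Bigl(\frac{e^4r}{8t}\Bigr)^{t/2}\le2^{-t}.
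 \label{s:rem1}
\end{equation}
For fully independent signs we also have $\E e^{4|X|}\le2e^{2r}$, so
Cauchy--Schwarz gives
\begin{equation}
 \E\mathcal R(X)^2\le(e/t)^{2t}(\E X^{4t})^{1/2}(\E e^{4|X|})^{1/2}
 \le\sqrt2\,e^r\Bigl(\frac{e^2r}{2t}\Bigr)^t\le4^{-t}.
 \label{s:rem2}
\end{equation}
Obtain $\widetilde Y_i$ from $Y_i$ by replacing each $e^{\theta W_A(u)}$ in
Eq.~\eqref{s:G} by its Taylor polynomial of degree $t-1$. It has degree less
than $t$ in $z$, so its second moment is the same under both laws. By
Eq.~\eqref{s:rem2}, $\|\widetilde Y_i\|_2\le\sqrt{V_i}+2^{-t}$. Summing
Eq.~\eqref{s:rem1} over the $2^r$ values of $u$, we obtain, for $2t$-wise
independent signs,
\begin{equation}
 \E\min\{1,|Y_i|\}\le\sqrt{V_i}+2^{-t}+2^{r-t}
 \le\zeta_i:=\sqrt{V_i}+2^{-r}.
 \label{s:zeta}
\end{equation}

\emph{Proof of Eq.~\eqref{s:b}.} At $\theta=\vartheta$, the average
$\langle\chi_u(v_i)\rangle_A$ equals $Y_i/(1+Y_0)$ and lies in $[-1,1]$.
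Separating the cases $|Y_0|\le1/2$ and $|Y_0|>1/2$ bounds its magnitude by
$2\min\{1,|Y_i|\}+2\min\{1,|Y_0|\}$. Take $\gamma_i=2\zeta_i+2\zeta_0$. The
mean of these numbers is $O(2^{-r/4})=O(s^{-8})$.

\emph{Proof of Eq.~\eqref{s:c}.} Let $\eta=2^{-r/8}\le s^{-4}$. By
Eq.~\eqref{s:zeta} and Markov's inequality, outside an event of probability
$O(\eta)$ we have $|\ln G_0|\le2\eta$ at the three points $\vartheta$ and
$\vartheta\pm\beta\sqrt\eta$. The function
\begin{equation}
 \psi(\theta)=\ln\Bigl(2^{-r}\sum_ue^{\theta W_A(u)}\Bigr)
 =|A|\ln\cosh\theta+\ln G_0(\theta)
\end{equation}
is convex. Hence $\psi'(\vartheta)=\langle W_A\rangle_A$ lies between the two
difference quotients at those points. Since $0\le(\ln\cosh)''\le1$ and
$\beta^2h\ge1$,
\begin{equation}
 \bigl|\langle W_A\rangle_A-|A|\tanh\vartheta\bigr|
 \le\tfrac12\beta h\sqrt\eta+4\sqrt\eta/\beta=O(\beta h\sqrt\eta).
\end{equation}
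On the exceptional event, the left side is at most $\max_u|W_A|+\beta h$. By
Eqs.~\eqref{s:a} and \eqref{s:facts}, this variable has $L^2$ norm at most
$9\beta h$. Cauchy--Schwarz bounds its contribution by
$O(\beta h\sqrt\eta)$ as well.
\end{proof}

\section{Scores limit the correlation of the answers}
The next lemma uses the integration by parts familiar from fingerprinting
\cite{SU15,DSSUV15,LT25}. A superscript $j$ denotes the round.

\begin{lemma}[Score budget]\label{lem:score}
For every mechanism,
\begin{equation}
 \frac1{mL}\sum_{j,g}\E\bigl[\phi^j_g\sgn\vartheta^j_g\bigr]\le\frac1{100}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a round and a group $g$. Condition on $K,J,\omega$, the earlier records,
$y,y'$, and the parameters $\vartheta_{g'}$ with $g'\ne g$. Then $\phi_g$ is
a fixed function of $u=(u_B)_B$. Let $\Phi(\vartheta_g)=\E_u\phi_g$, and let
$A_B$ be the active set of block $B$. Differentiating Eq.~\eqref{eq:steer}
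gives
\begin{equation}
 \Phi'(\vartheta_g)=\E_u\Bigl[\phi_g\sum_{B\subseteq g}
 \bigl(W_{A_B}(u_B)-\langle W_{A_B}\rangle_{A_B}\bigr)\Bigr].
\end{equation}
The weight $1-|\vartheta_g|/\beta$ vanishes at $\pm\beta$, so
\begin{equation}
 \E_{\vartheta_g}[\Phi\sgn\vartheta_g]
 =\beta\,\E_{\vartheta_g}\bigl[(1-|\vartheta_g|/\beta)\Phi'\bigr].
\end{equation}
The total score of the group changes by
$(1-|\vartheta_g|/\beta)\phi_g\sum_B(W_{A_B}(u_B)-|A_B|b_g)$. Removing the
conditioning and applying Eq.~\eqref{s:c} to each of the $p$ blocks gives
\begin{equation}
 \E[\phi^j_g\sgn\vartheta^j_g]
 \le\beta\sum_{i\in g}\E[S_i^j-S_i^{j-1}]+O(\beta^2ph/s^2).
\end{equation}
Now $\beta^2ph\le\delta s/16$. Also $|S_i^L|\le\tau+2\le2\tau$, because
$|\xi_i|\le2$ and accused users keep their scores. The average over $j$ and
$g$ is therefore at most
$2\beta ph\tau/L+O(1/s)\le\sqrt\delta/8+O(1/s)\le1/100$.
\end{proof}

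\section{Key reuse and false accusations}
A user's past code bits can determine the key, so the score is not a
martingale in its own history. We control its second moment instead. The
proof combines a composition bound of the kind used in differential privacy
\cite{DRV10} with the extraction property of the inner product \cite{CG88}.

\begin{lemma}[Few accusations]\label{lem:sound}
If $N\le\delta d$, the expected fraction of users ever accused is at most
$8\delta$.
\end{lemma}

\begin{proof}
Fix a round $j$ and a user $i$, in block $B$ and group $g$. Condition on a
sample $J$ that does not contain $i$. Let $\mathcal H$ consist of $J$,
$\omega$, the records before round $j$, and all keys except the current key
$K_i$. It determines the status of every other user and the mechanism's
response to any queries in round $j$. Put
$F=S_i^{j-1}\one\{|S_i^{j-1}|\le\tau\}$, a function of $(K_i,\mathcal H)$
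bounded by $\tau$. Then
\begin{equation}
 (S_i^j)^2\le(S_i^{j-1})^2+4+2F\xi_i .
 \label{s:square}
\end{equation}

\emph{The drift.} Let $A'$ be the set of active users of $B$ other than $i$.
Write $b=b_g$ and $\nu=\langle\chi_u(v_i)\rangle_{A'}$. Including user $i$ in
Eq.~\eqref{eq:steer} changes the law of $u_B$ by the factor
\begin{equation}
 \frac{\pi_{A'\cup\{i\}}(u)}{\pi_{A'}(u)}
 =\frac{1+bz_i\chi_u(v_i)}{1+bz_i\nu}.
 \label{s:ratio}
\end{equation}
Define
\begin{equation}
 \widehat\alpha=\Bigl(1-\frac{|\vartheta_g|}\beta\Bigr)
 \frac{1-b^2}{1-b^2\nu^2}\,\phi_g\,\chi_{u_B}(v_i)\in[-1,1].
 \label{s:alpha}
\end{equation}
Let $\alpha$ be its mean when $u_B\sim\pi_{A'}$ and the other blocks are
drawn as usual. Both $\alpha$ and $\nu$ are functions of
$(\mathcal H,y,y',\vartheta)$ alone. For signs $q$ and $z$,
\[
 (1+bq)(q-b)=(1-b^2)q,\qquad
 \frac z{1+bz\nu}=\frac{z-b\nu}{1-b^2\nu^2}.
\]
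Together with Eq.~\eqref{s:ratio}, these give $\E_u\xi_i=\alpha(z_i-b\nu)$
whenever $i$ is active, as stated in Eq.~\eqref{eq:drift}. Since $F=0$
otherwise, Eq.~\eqref{s:b} implies
\begin{equation}
 \E[F\xi_i]\le\E[F\alpha z_i]+\tau\beta\gamma_i .
 \label{s:drift}
\end{equation}

\emph{The key remains unpredictable.} Let $Q$ be the experiment in which $i$
is left out of Eq.~\eqref{eq:steer} from the start of the current epoch.
Under $Q$, no record before round $j$ depends on $K_i$, so $K_i$ is uniform
and independent of $\mathcal H$. The real law of $(K_i,\mathcal H)$ has a
density $\Lambda$ with respect to $Q$. This density is the product of the
factors \eqref{s:ratio} over the earlier rounds of the epoch in which $i$ was
active. Under $Q$, given $K_i$ and everything drawn before $u_B$, such a
factor has second moment
\begin{equation}
 1+\frac{b^2(1-\nu^2)}{(1+bz_i\nu)^2}\le\frac1{1-b^2}
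 =\cosh^2\vartheta_g\le e^{\beta^2}.
\end{equation}
The first inequality follows from
$(1+bz_i\nu)^2-(1-b^2)(1-\nu^2)=(b+z_i\nu)^2$. Hence
$\E_Q\Lambda^2\le e^{\beta^2\ell}\le e^{w/4}\le2^{w/2}$.

The variables $y,y',\vartheta$ of round $j$ are fresh. Using $|\alpha|\le1$,
then Cauchy--Schwarz and Parseval's identity in $y$, we find
\begin{equation}
 |\E[F\alpha z_i]|
 \le\E_{\mathcal H\sim Q}\,\E_y\bigl|\E_{K_i}[\Lambda F\chi_y(K_i)]\bigr|
 \le\bigl(2^{-w}\E_Q[\Lambda^2F^2]\bigr)^{1/2}
 \le\tau2^{-w/4}\le1 .
\end{equation}
Averaging over $J$ gives
\begin{equation}
 \Gamma_{ij}:=\E\bigl[\one\{i\notin J\}F\alpha z_i\bigr]\le1
 \qquad\text{for all }i,j.
 \label{s:Gamma}
\end{equation}

\emph{Conclusion.} Equations~\eqref{s:square}, \eqref{s:drift}, and
\eqref{s:Gamma} give
$\E[\one\{i\notin J\}(S_i^L)^2]\le L(6+2\tau\beta\gamma_i)$. Since
$\tau\beta=O(s)$, the average over $i$ is at most $7L$. An accused user has
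$(S_i^L)^2>L/\delta$. The expected fraction of users who are accused and not
sampled is therefore at most $7\delta$. Sampled users add at most
$N/d\le\delta$.
\end{proof}

\section{Accuracy forces correlation}

\begin{lemma}[True means]\label{lem:mean}
Suppose that the expected fraction of users ever accused is at most
$8\delta$. Then in every round, $\Delta=m^{-1}\sum_g|\mu_g-b_g|$ satisfies
$\E\Delta\le\beta/500$.
\end{lemma}

\begin{proof}
Condition on the keys and the past, and let $f_g$ be the accused fraction of
group $g$. With sums over the blocks of $g$,
\begin{equation}
 \mu_g-b_g=
 \sum_B\frac{W_{A_B}(u_B)-\langle W_{A_B}\rangle_{A_B}}{ph}
 +\sum_B\frac{\langle W_{A_B}\rangle_{A_B}-|A_B|b_g}{ph}
 +\sum_B\frac{W_{B\setminus A_B}(u_B)}{ph}-f_gb_g .
\end{equation}
We bound the expected magnitude of each term, using $\sqrt{2r/h}\le8\beta$.
Given the pads and $\vartheta_g$, the first sum has independent centered
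terms, so Eq.~\eqref{s:a} bounds it by
$\sqrt{2rhp}/(ph)\le8\beta/\sqrt p$. The second is $O(\beta/s^2)$ by
Eq.~\eqref{s:c}. For the third, Eq.~\eqref{s:a} and concavity give
$(ph)^{-1}\sum_B\sqrt{2r|B\setminus A_B|}\le8\beta\sqrt{f_g}$. The last is at
most $\beta\sqrt{f_g}$. Averaging and applying Jensen's inequality yields
\[
 \E\Delta\le\beta\bigl(9\sqrt{8\delta}+8/\sqrt p+O(s^{-2})\bigr).
\]
Since $9\sqrt{8\delta}<10^{-3}$, the claim holds for $s\ge s_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attack}]
Suppose that all answers are accurate with probability at least $2/3$,
averaged over $K$. On that event, the answer to $P_\sigma$ is within
$\eps+\Delta$ of $m^{-1}\sum_g\sigma_gb_g$, by Eq.~\eqref{eq:mean}. The
answer for $\phi$ is at least that for the pattern $(\sgn\vartheta_g)_g$, so
\begin{equation}
 \frac1m\sum_{g:\,\phi_g\ne\sgn\vartheta_g}|b_g|\le\eps+\Delta .
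\end{equation}
With probability $9/10$ we have $|\vartheta_g|\ge\beta/10$, and then
$|b_g|\ge\beta/11$. By Lemmas~\ref{lem:sound} and \ref{lem:mean}, the
expected fraction of groups with $\phi_g\ne\sgn\vartheta_g$ is at most
\begin{equation}
 \frac13+\frac1{10}+\frac{11}\beta(\eps+\E\Delta)
 \le\frac13+\frac1{10}+\frac{22}{500}<0.48 .
\end{equation}
Thus $m^{-1}\sum_g\E[\phi_g\sgn\vartheta_g]>0.04$ in every round,
contradicting Lemma~\ref{lem:score}. The average success probability is
therefore below $2/3$, and so is the success probability for some fixed $K$.
\end{proof}

\section{Fitting the size, weight, and query budgets}
We use two standard facts. First, one query already needs
$\Omega(\eps^{-2})$ copies. Indeed, an accurate answer to $Z_1$ distinguishes
$I/2^n$ from $(I+4\eps Z_1)/2^n$, and their relative entropy is $O(\eps^2)$.

Second, a string of at most $k'l$ bits can be stored in $k'2^l$ qubits so
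that each of its parities becomes a $Z$ string of weight at most $k'$. To do
this, cut it into $k'$ pieces of at most $l$ bits and store all parities of
each piece. We call this Hadamard storage. A mechanism for the stored strings
gives one for the original strings, by encoding the samples and the queries.

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Let $\lambda$ be the minimum in Eq.~\eqref{eq:weight}. If $\lambda$ is below
a universal constant, the one-query bound suffices. We may thus assume that
$\lambda$ is large. Since $\lambda\le\kappa\le2n$, so are $\kappa$ and $n$.
Choose
\begin{equation}
 s=\Bigl\lfloor\frac{\min\{\lambda,\sqrt n\}}{100}\Bigr\rfloor,\qquad
 m=\max\{1,\lfloor\lambda/\sqrt n\rfloor\},\qquad
 w=\lceil\kappa^{0.95}\rceil .
\end{equation}
Then $\lambda/400\le ms\le\kappa/100$ and $w\le\kappa/100$. The assumption on
$\eps$ gives $\log s\,\log(s/\eps)=O(\kappa^{0.9}\log\kappa)$, so
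Eq.~\eqref{s:free} holds.

The attack makes at most $2^ms^2/\eps^2$ queries. If $\lambda\le\sqrt n$,
this is $2s^2/\eps^2\le\lambda^2/\eps^2\le M$. Otherwise $\eps^2M>n$, so
$2^m\le2+\eps^2M/n\le3\eps^2M/n$. Since $s^2\le10^{-4}n$, the count is again
at most $M$. It remains to store the strings $x_i$.

\emph{Case $k\le n^{1/4}$.} Put $l=\lfloor\frac14\log n\rfloor$, so that
$kl\ge\kappa/5\ge ms+2w$. For each epoch, place a copy of the address, the
tag, and that epoch's key in Hadamard storage with $k'=k$. Each query acts on
one copy and has weight at most $k$. We use at most $R\sqrt n$ qubits. This is
at most $n$, because $R\le\kappa^{1.05}$ by Eq.~\eqref{s:facts} and
$\kappa\le n^{1/4}\log(2n)$.

\emph{Case $k>n^{1/4}$.} Here $\kappa\le k\log(2k^3)$, so $2w\le k/2$. Store
the tag and keys directly. They occupy at most $16s^2+2w\le n/2$ qubits and
contribute weight at most $k/2$. If $k\ge n/16$, then $\kappa\le5k$. The
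address then has at most $k/20$ bits and is also stored directly. If
$k<n/16$, use Hadamard storage for the address, with $k'=\lfloor k/2\rfloor$
and $l=\lfloor\log(n/k)\rfloor$. It holds $k'l\ge\kappa/6$ bits in at most
$n/2$ qubits and contributes weight at most $k/2$.

In both cases, set the spare qubits to $\ket0$ and fill the spare queries
with identities. Proposition~\ref{prop:attack} and Eq.~\eqref{s:facts} give
$N^Z_k>\delta d\ge\delta^2ms/(64\beta^2)=\Omega(\lambda/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The one-query bound gives the term $\eps^{-2}$. It also gives the other term
when $M\le\eps^{-2}$, so let $M>\eps^{-2}$. If
$\eps\ge\eps_02^{-n^{0.9}}$, apply Theorem~\ref{thm:weight} with
$k=\kappa=n$. Otherwise $\log M\ge n^{0.9}$. Theorem 2 of
Ref.~\cite{WLWY26}, proved there with diagonal states and $Z$ strings, gives
$N^Z=\Omega(\min\{n,\log(M+1)\}/\eps^2)$ for $n\ge2$ and $\eps\le1/4$. In the
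present case this is $\Omega(\sqrt n/\eps^2)$.
\end{proof}

\section{Efficient mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Let $\lambda=\min\{\eps\sqrt M,n\}$. As before, we may assume that it exceeds
a large constant. Take $m=1$, $s=\lfloor\lambda/3\rfloor$, and
$w=\lfloor n/3\rfloor$, and run all $L$ rounds in a \emph{single} epoch. This
uses at most $s+2w\le n$ qubits and $2L\le M$ queries.
Equation~\eqref{s:free} holds for large $n$, and $d$, $L$, $\tau$, and $2^r$
are polynomially bounded.

The proof of Proposition~\ref{prop:attack} used the epoch length only to
establish Eq.~\eqref{s:Gamma}. A valid mechanism with $N\le\delta d$ must
therefore have $\Gamma_{ij}>1$ for some user $i$ and round $j$. We turn such
a mechanism into an LPN solver whose secret is $K_i$. The pair $(i,j)$, the
labels, and the tags are built into the solver's circuit.

\emph{Simulating earlier rounds.} The solver draws $J$ and the other keys,
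and stops if $i\in J$. Otherwise it runs the mechanism on the sampled strings
for $j-1$ rounds, treating $i$ as active throughout. Each round takes $y$
from a new LPN sample. Multiplying the sample's sign by $\chi_{y'}(T_i)$
gives a sign $\tilde z$ that equals $z_i$ with probability $9/10$. Let
$\pi_\pm$ be the law of $u_B$ when $z_i=\pm1$. By Eq.~\eqref{s:ratio}, these
two laws differ pointwise by a factor of at most $e^{4\beta}<9$. The solver
can therefore draw $u_B$ from the probability distribution
\begin{equation}
 (9\pi_{\tilde z}-\pi_{-\tilde z})/8 .
\end{equation}
Its average over the noise is exactly $\pi_{z_i}$, as in the reduction to
randomized response of Ref.~\cite{KOV15}.

Let $\mathcal T$ consist of $J$, all keys, and the records before round $j$.
Let $\mathcal E$ be the event that $i\notin J$ and that the score of $i$,
computed from $\mathcal T$, has never left $[-\tau,\tau]$. Restricted to
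$\mathcal E$, the simulation and the attack give the same joint law of
$\mathcal T$ and the mechanism's state.

\emph{Predicting a parity.} Given an input $y$, the solver can play round $j$
with $i$ left out of Eq.~\eqref{eq:steer} and compute $\widehat\alpha$ from
Eq.~\eqref{s:alpha}. It then outputs a random sign with mean
$\widehat\alpha\,\chi_{y'}(T_i)$. Let $\varrho(\mathcal T)$ be the
correlation of this sign with $\chi_y(K_i)$ for uniform $y$, conditional on
$\mathcal T$. Then $\Gamma_{ij}=\E[\one_{\mathcal E}F\varrho]$, and
Cauchy--Schwarz gives $\E[\one_{\mathcal E}\varrho^2]>\tau^{-2}$.

\emph{Finding the key.} We use the quantum Goldreich--Levin procedure
\cite{AC02,CLLZ21}. Let $U_y$ be a unitary implementation of the predictor,
and put $O_y=U_y^\dagger Z_{\rm out}U_y$, where $Z_{\rm out}$ acts on its
output qubit. Let $\ket\Psi$ purify the predictor's initial state given
$\mathcal T$. Prepare a uniform superposition of $y$, apply $O_y$ controlled
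on $y$, and apply Hadamard gates to the $y$ register. The amplitude of
$\ket{K_i}\ket\Psi$ is
\[
 \E_y\,\chi_y(K_i)\bra\Psi O_y\ket\Psi=\varrho .
\]
Measuring that register thus finds $K_i$ with overall probability greater
than $\tau^{-2}$.

Computing all real numbers to $n$ binary digits changes this probability
negligibly. In particular, for fixed $\phi_g$ and $q_i$, the increment
\eqref{eq:score} has slope of magnitude at least $0.07$ on each side of
$\vartheta_g=0$. A score therefore lands within rounding error of $\pm\tau$
with negligible probability. The solver has polynomial size and
inverse-polynomial success probability, so under the LPN assumption it can
exist for only finitely many $n$. For all other $n$, we have
$N>\delta d=\Omega(\lambda/\eps^2)$.
\end{proof}

\end{document}
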